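# Least Boundary Mass in Gaussian Feature Space: Simplex Heads and Zipf's Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Effective boundary complexity divides the mass near a decision boundary by class balance, so that a classifier cannot look easy by predicting a class rarely. For two classes and Gaussian features this works: the balanced halfspace is optimal. We ask which classifiers are optimal for $K$ classes, and find that the two multiclass versions of the diagnostic give opposite answers. The interface-counted version is minimized, uniquely and for every $K$, by the balanced regular simplex head. The one-vs-rest version has minimum $2K\sqrt{2\log K+\log\log K+O(1)}$, and every balanced classifier is asymptotically at least $\sqrt2$ times worse. Its minimizers obey **Zipf's law** in cumulative form: for every $k<K$, the classes outside the $k$ largest carry mass $\Theta(\log(K/k)/\log K)$. The main tool is a dimension-free isoperimetric inequality for many disjoint small sets, which is sharp up to a constant.

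## 1 Introduction

A diagnostic that is also used as a regularizer favors some classifiers before it sees any labels. Zhang et al. [2026] measure, and then penalize, the effective boundary complexity

$$
\psi_{\rm eff}(\mathbf 1_A,P)=\frac{2\int_{\partial A}p\,d\mathcal H^{d-1}}{\min\{P(A),P(A^c)\}},
$$

where $p$ is the density of the feature distribution $P$. The denominator is meant to remove the advantage of rare classes. In their reference model of standard Gaussian features, the minimum is $2\sqrt{2/\pi}$, attained at a balanced cut.

For multiclass partitions they define a one-vs-rest (OvR) sum and an interface-counted sum, and report that the two rank backbones similarly. We ask whether the normalization still favors balance when $K>2$, and whether the two sums favor the same classifier.

**Contributions.**

- **An exact interface minimum:** the regular simplex is the unique minimizer among all partitions, with no constraint on class masses.
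- **A long-tailed OvR minimum:** we find the minimum to second order, match it with a linear head in dimension $O(\log^3K)$, and prove the cumulative Zipf law for every minimizer in dimension at least $K-1$.
- **A crowding inequality:** disjoint small sets of mass at most $p$ and total mass $\delta$ have total isoperimetric deficit at least $c\,\delta^2\sqrt{\log(1/p)}$, in every dimension.

## 2 Multiclass Boundary Complexity

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with density $\varphi_d$. For a set with reduced boundary $\partial^*A$, put

$$
\operatorname{Per}(A)=\int_{\partial^*A}\varphi_d\,d\mathcal H^{d-1},\qquad h(A)=\frac{\operatorname{Per}(A)}{\min\{\gamma(A),1-\gamma(A)\}},
$$

so that $\psi_{\rm eff}=2h$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Definition 1 (Multiclass complexities).** A $K$-class partition $\mathcal A=(A_1,\dots,A_K)$ of $\mathbb R^d$ has cells of finite Gaussian perimeter and masses $p_1\ge\dots\ge p_K>0$. Let $a_{jk}$ be the Gaussian area of $\partial^*A_j\cap\partial^*A_k$. Following Zhang et al. [2026], set

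$$
\psi^{\rm OvR}(\mathcal A)=2\sum_kh(A_k),\qquad \psi^{\rm int}(\mathcal A)=2\sum_{j<k}\frac{a_{jk}}{\min\{p_j,p_k\}}.
$$

Comparing the coefficients of $a_{jk}$ gives $\psi^{\rm int}\le\psi^{\rm OvR}\le2\psi^{\rm int}$, with equality on the right for equal masses.

A *linear head* is the argmax partition of $K$ affine logits. The *simplex head* $\mathcal S_K$ has zero biases, and its weights are the vertices of a centered regular simplex. Let $\mu_K\sim\sqrt{2\log K}$ be the expected maximum of $K$ independent standard Gaussians.

**Theorem 1 (Interface minimum).** *For all $K\ge2$ and $d\ge1$, every $K$-class partition satisfies*

$$
\psi^{\rm int}(\mathcal A)\ge\sqrt2\,K\mu_K .
$$

*Equality holds exactly when $d\ge K-1$ and $\mathcal A$ is a simplex head, up to null sets.*

Every balanced partition therefore has $\psi^{\rm OvR}\ge(4-o(1))K\sqrt{\log K}$. Unbalanced partitions do better. Write

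$$
L=\log K,\qquad \tau=\sqrt{2L+\log L}.
$$

**Theorem 2 (OvR minimum).** *The following hold for all sufficiently large $K$.*

1. *In every dimension, every $K$-class partition has $\psi^{\rm OvR}\ge2K(\tau-C/\tau)$.*
2. *If $d\ge5L^3$, some linear head has $h(A_k)\le\tau+C/\tau$ for every $k$.*
3. *If $\psi^{\rm OvR}\le2K(\tau+\beta/\tau)$ with $\beta\ge1$, then for each $x\ge1$ at most $CK\sqrt{\beta/x}$ classes have mass above $x/(KL)$.*

Part 3 applies in particular to optimal linear heads. Their typical class is predicted less often than under balance by a factor of order at least $\log K$. For unrestricted minimizers we can describe the whole tail.

**Theorem 3 (Zipf's law).** *Let $K\ge2$ and $d\ge K-1$. The minimum of $\psi^{\rm OvR}$ is attained and does not depend on $d$. Every minimizer satisfies*

$$
c\,\frac{\log(K/k)}{\log K}\ \le\ \sum_{j>k}p_j\ \le\ C\,\frac{\log(K/k)}{\log K}\qquad(1\le k<K).
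$$

Up to absolute constants, these are the tail sums of $p_j\propto1/j$. As $K\to\infty$, the bounds exclude $p_j\propto j^{-s}$ for every fixed $s\ne1$.

## 3 Related Work

**Gaussian partitions.** Schechtman [2012] obtained approximate isoperimetric bounds for equal cells. Milman and Neeman [2022] proved that simplicial partitions minimize total interface area at prescribed masses. Theorem 1 is deduced from their theorem, and frees the masses while letting the interface weights depend on them. Our dimension reduction adapts their translation argument and that of Heilman [2018]. The simplex is also the head geometry observed in neural collapse [Papyan et al., 2020].

The closest recent work is Lu [2026], who shows that the simplex can lose for noise stability among equal-mass cells. His proof includes a Poisson-type comparison for high scores with an $o(1)$ error. Our problem concerns perimeter with free masses, and needs the sharp interaction size at total masses as small as $1/\log K$.

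**Cheeger clusters.** Caroccia [2015] studies sums of Cheeger ratios in Euclidean domains. In the plane, the largest Cheeger constant of the cells is asymptotically minimized by the honeycomb, whose cells are equal [Bucur and Fragalà, 2019]. Our lower bound uses only disjointness, so it also identifies the $K$-way Cheeger constant of Gaussian space for $d\ge5L^3$:

$$
\inf_{A_1,\dots,A_K\text{ disjoint}}\ \max_k\frac{\operatorname{Per}(A_k)}{\gamma(A_k)}=\sqrt{2\log K+\log\log K+O(1)}.
$$

Gaussian isoperimetry alone gives a lower bound with $-\log\log K$ in place of $+\log\log K$.

**Deficits and correlation.** Dimension-free stability for a single set is due to Mossel and Neeman [2015], Eldan [2015], and Barchiesi et al. [2017]. Carazzato and Pratelli [2026] improve the cell-by-cell bound for Euclidean clusters by a dimension-dependent constant. Our localization lemma is extracted from the semigroup proof of Bakry and Ledoux [1996]. Our halfspace lemma is a one-sided variant of the inequality of Šidák [1967]. Its centroid argument is in the spirit of Szarek and Werner [1999], and centering a truncated Gaussian by an exponential tilt appears in Mulgund [2026].

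## 4 Crowding of Small Classes

Why can the classes not all be nearly optimal at once? A small set with nearly minimal perimeter looks locally like a halfspace. Many small halfspaces must overlap about as much as independent events do, whereas classes cannot overlap at all.

### 4.1 Crowding inequality

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. Put $I=\varphi\circ\Phi^{-1}$ and $\Lambda(p)=I(p)/p$. The isoperimetric deficit is $D(A)=\operatorname{Per}(A)-I(\gamma(A))\ge0$.

**Theorem 4 (Crowding inequality).** *Let $A_1,\dots,A_m\subset\mathbb R^d$ be disjoint, with total mass $\delta>0$. If every $\gamma(A_j)\le p\le(\delta/2)^C$, then*

$$
\sum_jD(A_j)\ge c\,\delta^2\sqrt{\log(1/p)}.
$$

The order is sharp (Appendix D). Some smallness condition is necessary, since two opposite halfspaces have zero deficit.

### 4.2 From crowding to Zipf's law

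Suppose we carve a new class out of $k$ existing ones, using a halfspace of mass $q$ in an unused coordinate. The new boundary adds about $\Lambda(q)+kI(q)$ to the sum of ratios. This is smallest at $q\asymp1/(k\log k)$, where it is about $\tau-\log(K/k)/\tau$.

Carving from only the $k$ largest classes is therefore cheaper than carving from all $K$. At a minimizer, the saving must be offset by the boundary that the new class inherits from the smaller classes. This forces those classes to have mass at least $c\log(K/k)/L$. Theorem 4 prevents them from having much more. Appendix E makes both steps precise.

## 5 Explicit Comparisons

The *background head* has logits $0,x_1-t,\dots,x_{K-1}-t$, where $\Phi(-t)=1/(KL)$. Theorem 1 and Appendix D give the following limits, in units of $K\sqrt{\log K}$.

| Head | $\psi^{\rm int}$ | $\psi^{\rm OvR}$ |
|---|---|---|
| Simplex | $\mathbf 2$ | $4$ |
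| Background | $2\sqrt2$ | $\mathbf{2\sqrt2}$ |

Each diagnostic prefers its own head by a factor $\sqrt2$. This is the largest two-way reversal allowed by $\psi^{\rm int}\le\psi^{\rm OvR}\le2\psi^{\rm int}$.

The simplex already fails to minimize OvR at $K=11$. Start from $\mathcal S_{10}$ in $\mathbb R^9$ and give $\{x_{10}>2.2\}$ to a new class. This raises $\frac12\psi^{\rm OvR}$ by

$$
\frac{\varphi(2.2)}{\Phi(-2.2)}+10\,\frac{\varphi(2.2)}{\Phi(2.2)}\approx2.911 .
$$

Passing to $\mathcal S_{11}$ raises it by $\sqrt2(11\mu_{11}-10\mu_{10})\approx2.918$, using the tabulated values $\mu_{10}\approx1.53875$ and $\mu_{11}\approx1.58644$.

## 6 Conclusion

On Gaussian features, interface counting selects the balanced simplex, while OvR aggregation selects a Zipf tail. Agreement in ranking backbones therefore does not make the two interchangeable as penalties.

The results concern partitions normalized by predicted-class mass. An OvR sum over independently parameterized halfspaces instead decouples into binary problems. Theorem 3 controls tail sums with unoptimized constants. We have not proved a matching law for each individual $p_k$, or the full tail law for optima restricted to linear heads.

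# Appendix

## A Background and Notation

**Gaussian facts.** The function $I$ is concave, with $II''=-1$. Bobkov's inequality [1997] states that

$$
I\Big(\int u\,d\gamma\Big)\le\int\sqrt{I(u)^2+|\nabla u|^2}\,d\gamma
$$

for smooth $u$ with values in $[0,1]$. Hypercontractivity states that $\|U_\rho u\|_2\le\|u\|_{1+\rho^2}$, where $U_\rho u(x)=\mathbb Eu(\rho x+\sqrt{1-\rho^2}Z)$ and $Z\sim\gamma$.

Put $b(A)=\int_Ax\,d\gamma$. Halfspaces maximize $|b|$ at given mass, so $|b(A)|\le I(\gamma(A))\le\operatorname{Per}(A)$. Define the *excess* $\mathcal E(A)=\operatorname{Per}(A)-|b(A)|$. We also use subadditivity of perimeter and the identity $\operatorname{Per}(A\times B)=\operatorname{Per}(A)\gamma(B)+\gamma(A)\operatorname{Per}(B)$.

**Tail estimates.** The function $\Lambda$ is decreasing, and $\Lambda(\Phi(-t))\ge t$. For $p=\Phi(-t)\le1/4$, Mills' ratio shows that both $t^2$ and $\Lambda(p)^2$ equal $2\log\frac1p-\log\log\frac1p+O(1)$. For small $p$, both therefore lie between $\log\frac1p$ and $2\log\frac1p$. For large $K$, substitution gives

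$$
\Lambda(p)\ge\tau-\frac{2\log_+(KLp)+C}{\tau}\qquad(0<p<1),\tag{1}
$$

$$
\Lambda\Big(\frac1{kL}\Big)\le\tau-\frac{\log(K/k)-C}{\tau}\qquad(\sqrt K\le k\le K),\tag{2}
$$

$$
\Lambda(p)\le\tau+C/\tau\ \Longrightarrow\ p\ge c/(KL),\tag{3}
$$

where $c$ in (3) depends on $C$.

**Multi-bubble theorem** [Milman and Neeman, 2022]. For a probability vector $v$, let $\mathcal I(v)$ be the total interface area of the translated simplex partition with masses $v$, omitting zero entries. The function $\mathcal I$ is continuous on the closed probability simplex and has negative definite Hessian in its interior. Every partition with masses $v$ has total interface area at least $\mathcal I(v)$, with equality only for translated simplex partitions. The translation vanishes for equal masses. The theorem is stated for $d\ge K-1$, and lower dimensions follow by adding unused coordinates.

## B Proof of Theorem 1 (Interface Minimum)

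**Step 1: The simplex value.** Let $u_i$ be uniform on the first $i$ classes, and put $s_i=i\,\mathcal I(u_i)$, so $s_1=0$. For the cell $A=\{x_1=\max_jx_j\}\subset\mathbb R^i$, the divergence theorem gives $\int_Ax_1\,d\gamma=\operatorname{Per}(A)/\sqrt2$. Summing over cells yields $s_i=i\mu_i/\sqrt2$. Hence $\psi^{\rm int}(\mathcal S_K)=2s_K=\sqrt2K\mu_K$.

**Step 2: Merging.** Let $\pi_k$ be the linear map that merges the first $k-1$ entries of a probability vector. For $i\ge k\ge2$, take an optimal partition with masses $\pi_ku_i$. Split its merged cell by a $(k-1)$-class simplex head in new coordinates. The result has masses $u_i$, and the added area is $\frac{k-1}i\mathcal I(u_{k-1})$. Thus

$$
i\,\mathcal I(\pi_ku_i)\ge s_i-s_{k-1}.
$$

Merging $A_1,\dots,A_{k-1}$ in $\mathcal A$ leaves total interface area $\Sigma_k=\sum_{l\ge k}\sum_{j<l}a_{jl}$. With $p_{K+1}=0$, the mass vector is the convex combination $p=\sum_ii(p_i-p_{i+1})u_i$. The multi-bubble theorem and concavity give

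$$
\Sigma_k\ge\mathcal I(\pi_kp)\ge\sum_{i\ge k}(p_i-p_{i+1})(s_i-s_{k-1})=\sum_{i\ge k}p_i(s_i-s_{i-1}).\tag{4}
$$

**Step 3: Summation.** Put $w_2=1/p_2$, and $w_k=1/p_k-1/p_{k-1}\ge0$ for $k\ge3$. Then $\sum_{k=2}^iw_k=1/p_i$, so

$$
\tfrac12\psi^{\rm int}=\sum_{k\ge2}w_k\Sigma_k\ge\sum_{i\ge2}(s_i-s_{i-1})=s_K.
$$

Since $w_2>0$, equality forces equality in (4) for $k=2$, where $\pi_2$ is the identity. Strict concavity at the interior point $p$ gives $p=u_K$. The equality case of the multi-bubble theorem then identifies $\mathcal A$. A simplex head depends on $K-1$ coordinates, so $d\ge K-1$. ∎

## C Proof of Theorem 4 (Crowding Inequality)

### C.1 Localization turns deficit into excess

**Lemma 1.** *Let $0<\sigma\le1/2$, $Y\sim\mathcal N(0,(1-\sigma^2)I_d)$, $A^Y=(A-Y)/\sigma$, and $M=\gamma(A^Y)$. Then*

$$
\mathbb EM=\gamma(A),\qquad \mathbb EM^2\le\gamma(A)^{1+\sigma^2/2},
$$

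$$
\mathbb E\operatorname{Per}(A^Y)=\sigma\operatorname{Per}(A),\qquad \mathbb E\,\mathcal E(A^Y)\le2\sigma D(A).
$$

*Proof.* The first identity holds because $Y+\sigma Z\sim\gamma$. Hypercontractivity gives $\mathbb EM^2\le\gamma(A)^{2/(2-\sigma^2)}$, which implies the second claim. The third, valid for all $\sigma<1$, follows by averaging

$$
\operatorname{Per}(A^y)=\sigma^{1-d}\int_{\partial^*A}\varphi_d\big((x-y)/\sigma\big)\,d\mathcal H^{d-1}(x).
$$

For the last claim, put $u_r(y)=\mathbb P(y+rZ\in A)$, let $Y_r\sim\mathcal N(0,(1-r^2)I_d)$, and define

$$
F(r)=\mathbb E\,I(u_r(Y_r)),\qquad G(r)=\mathbb E|\nabla u_r(Y_r)|.
$$

Since $r\nabla u_r(y)=b((A-y)/r)$, we have $r|\nabla u_r|\le I(u_r)$ and $G\le\operatorname{Per}(A)$. For $r'>r$, the gradient $\nabla u_{r'}$ is a Gaussian average of $\nabla u_r$. Hence $G$ is nonincreasing by Jensen's inequality. The heat equation and $II''=-1$ give

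$$
F'(r)=r\,\mathbb E\frac{|\nabla u_r|^2}{I(u_r)}(Y_r)\le G(r).
$$

Also $F(1)=I(\gamma(A))$, and $F(0+)=0$ by martingale convergence. Therefore

$$
I(\gamma(A))\le\int_0^1G\le\sigma\operatorname{Per}(A)+(1-\sigma)G(\sigma).
$$

Rearranging gives $\mathbb E\,\mathcal E(A^Y)=\sigma(\operatorname{Per}(A)-G(\sigma))\le\sigma D(A)/(1-\sigma)$. ∎

### C.2 A set of small excess almost contains a halfspace

The conclusion below is linear in the excess. This is what makes the final inequality sharp.

**Lemma 2.** *Let $t,\ell>0$ and $\gamma(B)=\Phi(-t)$. Let $\theta$ be a unit vector with $\theta\cdot b(B)=|b(B)|$, and put $t'=t+3/\ell$. If $(\ell^2+1)\mathcal E(B)<\varphi(t')\Phi(-2\ell)$, then*

$$
\gamma(\{\theta\cdot x>t'\}\setminus B)\le\mathcal E(B)/t.
$$

*Proof.* **Step 1: Reduction to one dimension.** Rotate so that $\theta\cdot x=x_1$. Put $u=U_\rho\mathbf 1_{B^c}$ and $w(r)=\int u(r,x')\,d\gamma(x')$, and define

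$$
\xi=\sqrt{I(w)^2+w'^2}+w'\ \ge\ (w')_+,\qquad E=\int\xi\varphi.
$$

Bobkov's inequality on each slice, followed by Minkowski's inequality, gives

$$
E\le\int\big(I(u)+|\nabla u|+x_1u\big)\,d\gamma .
$$

Here $\int|\nabla u|\,d\gamma\le\operatorname{Per}(B)$, and $u\to\mathbf 1_{B^c}$ in $L^2(\gamma)$ as $\rho\uparrow1$. Thus $\limsup_{\rho\uparrow1}E\le\mathcal E(B)$. Take $\rho$ so close to $1$ that $(\ell^2+1)E<\varphi(t')\Phi(-2\ell)$.

**Step 2: A pointwise bound.** Since $\int w\varphi=\Phi(t)$, Bobkov's inequality on the line gives

$$
E\ge\varphi(t)+\int rw\varphi=\int|r-t|\,|w-\mathbf 1_{r<t}|\,\varphi.
$$

Hence $w(r_0)\le\ell^2E/\varphi(t')$ at some $r_0\in[t+1/\ell,t+2/\ell]$. On $[r_0,t']$, the function $w$ increases by at most $E/\varphi(t')$. So on $J=[t+2/\ell,t']$ we have $w\le\Phi(-2\ell)$, and therefore $I(w)\ge2\ell w$.

**Step 3: Integration by parts.** Let $\alpha$ equal $0$ to the left of $J$, equal $1$ to its right, and have slope $\ell$ on $J$. The vector $(\alpha,\alpha^2-1)$ has norm at most $1$, so $\xi\ge\alpha I(w)+\alpha^2w'$. Consequently

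$$
E\ge\int\big[\alpha\,(I(w)-2\alpha'w)+r\alpha^2w\big]\varphi\ \ge\ t\int_{t'}^\infty w\varphi.
$$

Let $\rho\uparrow1$. ∎

### C.3 Small halfspaces overlap

**Lemma 3.** *Let $H_j$ be finitely many halfspaces with masses $q_j\le q$, where $q$ is below an absolute constant. If $Q=\sum_jq_j\le1$, then*

$$
Q-\gamma\Big(\bigcup_jH_j\Big)\ge Q^2/3-2Q\sqrt q.
$$

*Proof.* Write $H_j=\{\theta_j\cdot x>t_j\}$ with $|\theta_j|=1$. Put $\lambda_j=2\varphi(t_j)$ and $V=\bigcap_jH_j^c$. We show by induction on the number of halfspaces that

$$
\gamma(V)\ge\prod_j\Phi(t_j-\lambda_j).\tag{5}
$$

Some $j$ has $\theta_j\cdot b(V)\le0$. Otherwise $b(V)\ne0$ and $\mathbf 1_V$ is nonincreasing in the direction $b(V)$, which forces $|b(V)|^2\le0$. Fix such an index, drop it from the notation, and let $V'$ be the intersection of the other complements.

Let $g(r)$ be the Gaussian measure of the slice $V'\cap\{\theta\cdot x=r\}$. By Prékopa's theorem, $v(r)=g(r)e^{-\lambda r}$ is log-concave. Let $\nu$ be the probability measure on $(-\infty,t]$ with density proportional to $\varphi(r-\lambda)$, and put $\bar v=\int v\,d\nu>0$. For large $t$, the mean of $\nu$ is $\lambda-\varphi(t-\lambda)/\Phi(t-\lambda)\ge0$. Our choice of index gives $\int rv\,d\nu\le0$. Thus $\operatorname{Cov}_\nu(r,v)\le0$.

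We claim that $v\le\bar v$ on $(t,\infty)$. If $v(s)>\bar v$ for some $s>t$, then $\{v>\bar v\}$ is an interval containing $s$. Its left endpoint $r_0$ is finite because $\bar v$ is the mean of $v$. On $(-\infty,t]$ the function $(r-r_0)(v-\bar v)$ is nonnegative, and its $\nu$-integral is the covariance above. So $v=\bar v$ almost everywhere on that half-line. Log-concavity then gives $v(s)\le\bar v$, a contradiction.

It follows that

$$
\gamma(V)=\bar v\,e^{\lambda^2/2}\Phi(t-\lambda),\qquad \gamma(V'\setminus V)\le\bar v\,e^{\lambda^2/2}\Phi(\lambda-t).
$$

Hence $\gamma(V)\ge\Phi(t-\lambda)\gamma(V')$, which proves (5).

For small $q$ we have $\Phi(\lambda_j-t_j)\le q_j+3\varphi(t_j)^2\le q_j+q_j^{3/2}$. Thus (5) gives $\gamma(V)\ge e^{-Q(1+2\sqrt q)}\ge e^{-Q}-2Q\sqrt q$. Finally, $e^{-Q}\ge1-Q+Q^2/3$ on $[0,1]$. ∎

### C.4 Completion of the proof

We may assume that all perimeters are finite. We first treat the case

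$$
\delta\le\delta_0,\qquad p\le\delta^{40},\qquad p^2\le\gamma(A_j)\le p,
$$

where $\delta_0$ is a small absolute constant. Put $N=\log(1/\delta)$ and $\Theta=\log(1/p)$. Suppose that $\sum_jD(A_j)\le\epsilon\delta^2\sqrt\Theta$ for some $\epsilon\le1$. We show that $\epsilon\ge c$.

**Step 1: Localize.** Since $I(\gamma(A_j))\le2\gamma(A_j)\sqrt\Theta$, we have $\sum_j\operatorname{Per}(A_j)\le3\delta\sqrt\Theta$. Apply Lemma 1 to all the sets with the same $Y$ and with $\sigma^2=10N/\Theta\le1/4$. The sets $A_j^Y$ are disjoint. Their masses $M_j$ and excesses $\mathcal E_j$ satisfy

$$
\mathbb E\sum_jM_j=\delta,\qquad \mathbb E\sum_jM_j^2\le\delta^6,
$$

$$
\mathbb E\sum_jI(M_j)\le10\delta\sqrt N,\qquad \mathbb E\sum_j\mathcal E_j\le7\epsilon\delta^2\sqrt N.
$$

Call $j$ *good* if $M_j\ge\delta^{1600}$, $M_j\le\delta^4$, and $\mathcal E_j\le\sqrt\delta\,M_j$. If the first condition fails, then $I(M_j)\ge40\sqrt N\,M_j$. The expected total masses of the indices failing the three conditions are therefore at most $\delta/4$, $\delta^2$, and $7\delta^{3/2}\sqrt N$. For small $\delta_0$, this leaves $\mathbb E\sum_{\rm good}M_j\ge\delta/2$.

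**Step 2: Insert halfspaces.** For good $j$, write $M_j=\Phi(-t_j)$, so that $\sqrt N\le t_j\le60\sqrt N$. Take $\ell=\sqrt N/4$. Since $t_j/\ell$ is bounded, both $\varphi(t_j+3/\ell)$ and $\Phi(-t_j-3/\ell)$ are at least $c_1M_j$, with $c_1$ absolute. For small $\delta_0$,

$$
\Phi(-2\ell)\ge\delta^{1/4},\qquad (\ell^2+1)\sqrt\delta<c_1\delta^{1/4}.
$$

Lemma 2 therefore supplies halfspaces $H_j$ with

$$
c_1M_j\le\gamma(H_j)\le M_j,\qquad \gamma(H_j\setminus A_j^Y)\le\mathcal E_j/\sqrt N.
$$

**Step 3: Count overlaps.** Put $Q=\sum_{\rm good}\gamma(H_j)$. Then $Q\le1$ and $c_1\delta/2\le\mathbb EQ\le\delta$. By disjointness, a point in $n$ of the halfspaces lies in at least $n-1$ of the sets $H_j\setminus A_j^Y$. Lemma 3 with $q=\delta^4$ gives

$$
Q^2/3-2\delta^2Q\le\sum_j\mathcal E_j/\sqrt N.
$$

Taking expectations yields $c_1^2\delta^2/12\le2\delta^3+7\epsilon\delta^2$. Hence $\epsilon\ge c$ when $\delta_0$ is small.

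**Step 4: General masses.** Group the sets according to $p^{2^{n+1}}<\gamma(A_j)\le p^{2^n}$, for $n\ge0$. Since $\sum_n2^{-n/4}<8$, some group has mass at least $2^{-n/4}\delta/8$. For this $n$, put $\eta=\delta_02^{-n/4}\delta/8$.

If the exponent $C$ in the theorem is large enough, then $p^{2^n}\le(\eta/2)^{40}$. We may therefore choose a subfamily of this group with total mass in $[\eta/2,\eta]$ and apply the case above. Its total deficit is at least

$$
c\,\eta^2\,2^{n/2}\sqrt{\log(1/p)}\ge c'\delta^2\sqrt{\log(1/p)}.
$$

The remaining deficits are nonnegative. ∎

We use Theorem 4 in the following form. For large $K$, disjoint sets with masses at most $K^{-1/2}$ and total mass $\delta\ge1/(2L)$ satisfy

$$
\sum_jD(A_j)\ge c\,\tau\delta^2.\tag{6}
$$

## D Proof of Theorem 2 (OvR Minimum)

**Parts 1 and 3.** For $n\ge1$, let $S_n=\{k:2^{n-1}<KLp_k\le2^n\}$ and $f_n=|S_n|/K$. The classes in $S_n$ have total mass $\delta_n\ge f_n2^{n-1}/L$.

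Call $n$ *heavy* if $f_n\ge2^{-n/2}$. In that case $1\ge\delta_n\ge2^{n/2}/(2L)$, so all masses in $S_n$ are at most $4L/K$. Inequality (6) applies and gives

$$
\sum_{k\in S_n}\frac{D(A_k)}{p_k}\ge c\tau\delta_n^2\,KL\,2^{-n}\ge c'\,\frac K\tau\,2^nf_n^2.
$$

Now $h(A_k)\ge\operatorname{Per}(A_k)/p_k=\Lambda(p_k)+D(A_k)/p_k$. By (1),

$$
\frac\tau K\sum_k\Big(\frac{\operatorname{Per}(A_k)}{p_k}-\tau\Big)\ge-C-2\sum_nnf_n+c'\sum_{\rm heavy}2^nf_n^2\ge-C'+\frac{c'}2\sum_{\rm heavy}2^nf_n^2.
$$

The last step uses $2nf_n\le\frac{c'}22^nf_n^2+Cn^22^{-n}$ for heavy $n$, and $f_n<2^{-n/2}$ otherwise. This proves part 1.

Under the hypothesis of part 3, the same inequality gives $f_n\le C\sqrt\beta\,2^{-n/2}$ for every $n$. Summing over $2^n>x$ proves part 3.

**Part 2.** Choose unit vectors $\theta_2,\dots,\theta_K$ with $|\theta_j\cdot\theta_k|\le1/L$ for $j\ne k$. They exist because a uniformly random pair fails with probability at most $2e^{-d/(2L^2)}\le2K^{-5/2}$. Let $\Phi(-t)=q=1/(KL)$, and use the logits $g_1=0$ and $g_k=\theta_k\cdot x-t$.

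Fix distinct $j,k\ge2$ and put $\rho=\theta_j\cdot\theta_k$, so that $|\rho|t^2\le C$. Their interface lies in the set $\{(\theta_j-\theta_k)\cdot x=0,\ (\theta_j+\theta_k)\cdot x\ge2t\}$. Hence

$$
a_{jk}\le\varphi(0)\,\Phi\big(-t\sqrt{2/(1+\rho)}\big)\le Cq\,\varphi(t).
$$

Bounding the joint density by a product density of variance $1+|\rho|$ gives

$$
\gamma(g_j>0,\ g_k>0)\le C\,\Phi\big(-t/\sqrt{1+|\rho|}\big)^2\le Cq^2 .
$$

Since $a_{1k}\le\varphi(t)$, we obtain for $k\ge2$

$$
\operatorname{Per}(A_k)\le\varphi(t)(1+CKq),\qquad q(1-CKq)\le\gamma(A_k)\le q.\tag{7}
$$

By (2), $h(A_k)\le\Lambda(q)(1+C/L)\le\tau+C/\tau$. The class $A_1$ has mass above $1/2$, so

$$
h(A_1)\le\frac{\sum_{k\ge2}\operatorname{Per}(A_k)}{\sum_{k\ge2}\gamma(A_k)}\le\max_{k\ge2}h(A_k).\qquad∎
$$

**Remark (Orthonormal weights).** For orthonormal $\theta_k$ we have $a_{1k}=\varphi(t)(1-q)^{K-2}$. Together with (7), this gives the background row in Section 5.

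For these weights, (7) holds for every $q\le c/K$. Concavity of $I$ then gives $\sum_{k\ge2}D(A_k)\le CK^2q\,I(q)$, while the total mass of these classes is $\delta\asymp Kq$. So Theorem 4 is sharp up to its constant.

## E Proof of Theorem 3 (Zipf's Law)

### E.1 Existence and dimension reduction

**Lemma 4.** *The minimum of $\psi^{\rm OvR}$ is attained in each dimension and is the same for all $d\ge K-1$.*

*Proof.* Along a minimizing sequence the perimeters are bounded. The masses stay away from zero because $h(A_k)\ge\Lambda(p_k)$. BV compactness and lower semicontinuity give a minimizer $\mathcal A$.

Adding an unused coordinate preserves $\psi^{\rm OvR}$. It therefore suffices to show that for $d\ge K$ the minimizer has an unused direction. The vectors $b(A_k)$ sum to zero, so after a rotation all of their first coordinates vanish.

For small $|s|$, let $R_sx=\big((x_1-s)/\sqrt{1-s^2},\,x'\big)$. Change of variables and the area formula give

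$$
\gamma(R_sA)=\int_Am_s\,d\gamma,\qquad \operatorname{Per}(R_sA)=\int_{\partial^*A}m_s\sqrt{1-s^2n_1^2}\;\varphi_d\,d\mathcal H^{d-1},
$$

where $n$ is the unit normal and

$$
m_s(x)=\frac1{\sqrt{1-s^2}}\exp\frac{2sx_1-s^2-s^2x_1^2}{2(1-s^2)}.
$$

The perimeter formula is the affine case of the pushforward law of Zhang et al. [2026].

In $L^1(\gamma)$ we have $m_s=1+sx_1+O(|s|^3)$. Thus $\gamma(R_sA_k)=p_k+O(|s|^3)$. With $y=sx_1/(1-s^2)$, the inequality $-\log(1-s^2)\le s^2/(1-s^2)$ gives

$$
\tfrac12(m_s+m_{-s})\le e^{-(1-s^2)y^2/2}\cosh y\le1+Cs^4.
$$

The last bound is uniform in $y$ because $\log\cosh y\le y^2/2-c\min\{y^2,y^4\}$. Consequently

$$
\tfrac12\big[\psi^{\rm OvR}(R_s\mathcal A)+\psi^{\rm OvR}(R_{-s}\mathcal A)\big]\le\psi^{\rm OvR}(\mathcal A)-s^2\sum_k\int_{\partial^*A_k}n_1^2\,\varphi_d\,d\mathcal H^{d-1}+O(|s|^3).
$$

Minimality forces $n_1=0$ almost everywhere. Every cell is therefore independent of $x_1$. ∎

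### E.2 Tail masses of a minimizer

Let $\mathcal A$ be a minimizer in dimension $d\ge K-1$. Write $h_j=h(A_j)$ and $T_k=\sum_{j>k}p_j$.

For bounded $K$, the inequality $2\Lambda(p_K)\le\psi^{\rm OvR}(\mathcal S_K)$ bounds $p_K$ below, and the theorem follows. So assume that $K$ is large.

Then $1-p_1\ge K^{-1/2}$. Otherwise all but $K^{3/4}+1$ classes would have mass at most $K^{-5/4}$. They would satisfy $h_j^2\ge(5/2-o(1))L$, contradicting minimality and Theorem 2(2).

**Step 1: An exchange inequality.** Let $3\le i<j\le K$, so that $p_i+p_j\le1/2$. Merging $A_i$ and $A_j$ lowers $\sum_lh_l$ by at least

$$
\Delta_{ij}=h_i+h_j-\frac{p_ih_i+p_jh_j}{p_i+p_j}=\frac{p_jh_i+p_ih_j}{p_i+p_j}.
$$

This is a convex combination of $h_i$ and $h_j$, with weight at least $1/2$ on $h_j$.

Let $\Omega$ be a union of $k$ of the resulting cells, where $\sqrt K\le k\le K-1$. Put $\Phi(-t)=q=1/(kL)$, add a coordinate, and give $\Omega\times(t,\infty)$ to a new class. The ratio of this class is $\operatorname{Per}(\Omega)/\gamma(\Omega)+\Lambda(q)$.

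The ratio of a cell of mass $p$ inside $\Omega$ increases by at most

$$
\frac p{\min\{p,1-p\}}\cdot\frac{I(q)}{1-q}.
$$

The first factor equals $1$, except possibly for $A_1$, where it is at most $\sqrt K\le k$. These increases total at most $4kI(q)\le C/\tau$. The other ratios do not change.

By Lemma 4, the new $K$-class partition is no better than $\mathcal A$. With (2), this gives

$$
\Delta_{ij}\le\tau+\frac{\operatorname{Per}(\Omega)}{\gamma(\Omega)}-\frac{\log(K/k)-C}\tau.\tag{8}
$$

Taking $\Omega=\mathbb R^d$ and $k=K-1$ gives

$$
\Delta_{ij}\le\tau+C/\tau.\tag{9}
$$

Hence $h_j\le\tau+C/\tau$ for all $j\ge3$, with at most one exception. Also $h_j\le2\Delta_{3j}\le3\tau$ for every $j\ge4$.

**Step 2: The upper bound.** Fix $\sqrt K\le k<K$. Let $\delta$ be the total mass of the nonexceptional classes with $j>k$. Every class with $j>k$ has mass at most $p_k\le K^{-1/2}$, so $T_k\le\delta+K^{-1/2}$. If $\delta\ge1/L$, summing the perimeters of the nonexceptional classes and applying (6) gives

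$$
(\tau+C/\tau)\,\delta\ge\Lambda(p_k)\,\delta+c\tau\delta^2.
$$

By (1), whether or not $\delta\ge1/L$,

$$
LT_k\le C\big(1+\log_+(KLp_k)\big).
$$

Put $k'=\lfloor k/2\rfloor$. Since $p_k\le2T_{k'}/k$ and $C\log_+y\le y/10+C'$, we obtain

$$
LT_k\le C\log(eK/k)+\tfrac1{10}LT_{k'}.
$$

Let $W=\max_{1\le k<K}LT_k/\log(eK/k)$. For $k<\sqrt K$ this ratio is at most $2$. For the other indices, $\log(eK/k')\le3\log(eK/k)$. Thus $W\le\max\{2,\ C+0.3W\}$, so $W$ is bounded by an absolute constant. This proves the upper bound for $k\le K/2$.

For $K/2<k\le K$, the bound on $W$ gives

$$
p_k\le2T_{k'}/k\le C/(KL).\tag{10}
$$

Hence $T_k\le C(K-k)/(KL)\le C\log(K/k)/L$ in this range as well.

**Step 3: The lower bound.** By (10) and (1), both $h_{K-1}$ and $h_K$ are at least $\tau-C/\tau$. Therefore

$$
\Delta_{K-1,K}\ge\tau-C/\tau.\tag{11}
$$

Since $h_K$ has weight at least $1/2$ in $\Delta_{K-1,K}$, inequality (9) and the lower bound on $h_{K-1}$ give $h_K\le\tau+C/\tau$. By (3), $p_K\ge c/(KL)$. Thus $T_k\ge c(K-k)/(KL)$. This proves the lower bound for $k\ge K/C_0$, where $C_0$ is any fixed constant.

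Now let $\sqrt K\le k\le K/C_0$. Apply (8) with $(i,j)=(K-1,K)$ and $\Omega=A_1\cup\dots\cup A_k$. For $C_0$ large, (11) gives

$$
\frac{\log(K/k)}{2\tau}\le\frac{\operatorname{Per}(\Omega)}{\gamma(\Omega)}\le\frac{\sum_{j>k}p_jh_j}{1-T_k}\le\frac{3\tau\,T_k}{1-T_k}.
$$

So either $T_k\ge1/2$ or $T_k\ge\log(K/k)/(12\tau^2)$. In both cases $T_k\ge c\log(K/k)/L$.

Finally, for $k<\sqrt K$ we have $T_k\ge T_{\lceil\sqrt K\rceil}\ge c$, while $\log(K/k)/L\le1$. ∎
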